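\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newcommand{\ket}[1]{\vert #1\rangle}
\newcommand{\bra}[1]{\langle #1\vert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand\CC{\mathbb{C}}
\newcommand\PP{\mathbb{P}}
\newcommand\eps{\epsilon}
\newcommand\ii{\mathrm{i}}
\newcommand\eul{\mathrm{e}}
\newcommand\alphadc{\alpha_{\rm dc}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A variational proof of the PRODSAT threshold of random quantum satisfiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In random $k$-QSAT, $N$ qubits are subject to $M$ independent, uniformly random, $k$-local rank-one projectors. The threshold for the existence of a zero energy product state is known to equal the threshold for a dimer covering of the constraints in the factor graph. We give a short elementary proof of this equality. If a covering exists, we minimize a truncated energy over product states, and a second order Taylor expansion shows that no constraint stays above the truncation level. If no covering exists, a union bound shows that almost surely there is no product solution. No algebraic geometry is used, not even the fundamental theorem of algebra.
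\end{abstract}

\maketitle

\section{Introduction}

Quantum $k$-satisfiability ($k$-QSAT), due to Bravyi \cite{Bravyi}, is obtained from classical $k$-SAT by turning each Boolean variable into a qubit and each forbidden assignment into a forbidden vector. There are $N$ qubits $j\in[N]=\{1,\dots,N\}$ and $M$ constraints $m\in[M]$. Constraint $m$ consists of a set $\partial m$ of $k$ qubits and a unit vector $\ket{\Phi^m}\in\bigotimes_{j\in\partial m}\CC^2_j$. These data form a formula $F$, with Hamiltonian
\begin{equation}\label{eq:H}
H_F=\sum_{m=1}^M\Pi_m,\qquad \Pi_m=\ket{\Phi^m}\bra{\Phi^m}\otimes I_{N-k}.
\end{equation}
A \emph{product state} is a vector $\ket\Psi=\ket{\varphi_1}\otimes\dots\otimes\ket{\varphi_N}$ whose factors are unit vectors of $\CC^2$. We call $F$ PRODSAT if $H_F\ket\Psi=0$ for some product state.

The \emph{factor graph} $G$ of $F$ is the bipartite graph joining each constraint $m$ to the qubits of $\partial m$. In the ensemble $G^k_{N,M}$, the sets $\partial m$ are independent uniform $k$-subsets of $[N]$. To obtain a random formula, one draws $G$ from this ensemble and then draws the vectors $\ket{\Phi^m}$ independently and uniformly from their unit spheres. We write $\PP_F$ for the resulting law. The study of random $k$-QSAT goes back to \cite{LMSS}.

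A \emph{dimer covering} of $G$ is an injective map assigning to every constraint $m$ a qubit of $\partial m$. In $G^k_{N,M}$, dimer coverings disappear when the density $M/N$ crosses a threshold, denoted $\alphadc(k)$. Laumann, L\"auchli, Moessner, Scardicchio and Sondhi \cite{LLMSS} discovered that they govern product satisfiability. The following formulation is the main theorem of Lee, Macris, Ravelomanana and Vantalon \cite[Theorem 1.1]{LMRV}. Our contribution is a simpler proof.

\begin{theorem}[Main Theorem]\label{thm:main}
Fix $k\ge2$, and let $N,M\to\infty$ with $M/N\to\alpha$. Then
\[
\PP_F(F\text{ is PRODSAT})\longrightarrow
\begin{cases}
1,&\alpha<\alphadc(k),\\
0,&\alpha>\alphadc(k).
\end{cases}
\]
\end{theorem}

\begin{remark}\label{rem:threshold}
The defining property of $\alphadc(k)$ is that, in the same limit, the probability that $G$ has a dimer covering tends to $1$ for $\alpha<\alphadc(k)$ and to $0$ for $\alpha>\alphadc(k)$. As in \cite{LMRV}, we take the existence of this number from random graph theory. One has $\alphadc(2)=1/2$, and for $k\ge3$
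\[
\alphadc(k)=\frac{\xi}{k(1-\eul^{-\xi})^{k-1}},
\qquad\text{where $\xi>0$ solves}\quad
k=\frac{\xi(\eul^\xi-1)}{\eul^\xi-1-\xi};
\]
see \cite[Section 1 and Theorem 1.1]{FP}, and also \cite{FM}. The statement in \cite{FP} is for $M=\lfloor\alpha N\rfloor$. It extends to $M/N\to\alpha$ because deleting constraints cannot destroy a covering.
\end{remark}

We know of three earlier approaches, and each obtains the product state from a theorem on polynomial systems. In \cite{LLMSS}, a perturbative calculation solves an open set of formulas. The result is then extended to all formulas using elimination theory (projection along a projective variety is Zariski closed) and the irreducibility of the space of projectors. In \cite{LMRV}, leaf removal and a local inversion are followed by the Nullstellensatz and an analysis of Buchberger's algorithm, and the converse appeals to the Macaulay resultant. Aldi, Gharibian and Rudolph \cite[Section 4.1]{AGR} compute in the Chow ring of a product of projective spaces. Their argument also covers qudits, and takes a few lines once intersection theory is granted.

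The proof below needs no such theorem. It finds the product state by minimization, using only compactness, the rank--nullity theorem and Taylor's formula. Its model is the d'Alembert--Argand proof of the fundamental theorem of algebra (see \cite{Fefferman}). The second order step is an elementary form of the curvature computation that Bott \cite{Bott} and Griffiths \cite{Griffiths} apply to the norm of a section of a positive bundle. That computation needs positivity in every direction, whereas a constraint only sees $k$ qubits. What we add is a truncation of the energy, which lets Hall's marriage condition make up for the missing positivity.

Section \ref{sec:strategy} reduces Theorem \ref{thm:main} to a direct and a converse statement about a fixed factor graph. These are proved in Sections \ref{sec:direct} and \ref{sec:converse}.

\section{Strategy of proof and main results}\label{sec:strategy}

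Fix a factor graph $G$. The energy of constraint $m$ in a product state is
\begin{equation}\label{eq:energy}
E_m(\Psi)=\bra\Psi\Pi_m\ket\Psi=\Bigl\lvert\bra{\Phi^m}\bigotimes_{j\in\partial m}\ket{\varphi_j}\Bigr\rvert^2 .
\end{equation}
Since the $\Pi_m$ are orthogonal projectors, $H_F\ket\Psi=0$ if and only if $E_m(\Psi)=0$ for all $m$.

For $S\subseteq[M]$ let $\partial S=\bigcup_{m\in S}\partial m$. Hall's marriage theorem \cite{Hall} says that $G$ has a dimer covering if and only if
\begin{equation}\label{eq:hall}
\abs{\partial S}\ge\abs S\qquad\text{for every }S\subseteq[M].
\end{equation}
We work with this condition in both directions.

\begin{proposition}\label{prop:direct}
If $G$ satisfies \eqref{eq:hall}, then $F$ is PRODSAT for every choice of the vectors $\ket{\Phi^m}$.
\end{proposition}

\begin{proposition}\label{prop:converse}
If $G$ violates \eqref{eq:hall} and the vectors $\ket{\Phi^m}$ are independent and uniform, then $F$ is PRODSAT with probability zero.
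\end{proposition}

Through Hall's theorem, both statements are contained in \cite[Theorems 1 and 2]{LLMSS}. We prove them from scratch.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Condition on $G$. The two propositions and Hall's theorem give, for all $N\ge k$ and all $M$,
\begin{equation}\label{eq:identity}
\PP_F(F\text{ is PRODSAT})=\PP_{G^k_{N,M}}(G\text{ has a dimer covering}).
\end{equation}
The right side has the stated limits by the definition of $\alphadc(k)$.
\end{proof}

\begin{remark}
Even Hall's theorem need not be quoted. A covering clearly implies \eqref{eq:hall}. For the other direction, apply Proposition \ref{prop:direct} to product projectors, as considered in \cite{LLMSS}: take $\ket{\Phi^m}=\ket{u_m}^{\otimes k}$ with pairwise non-parallel unit vectors $u_m\in\CC^2$. In a product solution, every $m$ has a qubit $j\in\partial m$ with $\varphi_j\perp u_m$. No unit vector of $\CC^2$ is orthogonal to two of the $u_m$, so these qubits are distinct.
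\end{remark}

\section{Variational argument}\label{sec:direct}

In this section we prove Proposition \ref{prop:direct}. For $\eps>0$ define the \emph{truncated energy}
\[
W(\Psi)=\sum_{m=1}^M h\bigl(E_m(\Psi)\bigr),\qquad h(x)=\max(x-\eps,0)^3 .
\]
The set of product states is compact, so $W$ attains a minimum on it.

\begin{lemma}\label{lem:min}
Suppose that $G$ satisfies \eqref{eq:hall}. If $\ket\Psi$ minimizes $W$ among product states, then $E_m(\Psi)\le\eps$ for all $m$.
\end{lemma}

\begin{proof}
Suppose that $S=\{m:E_m(\Psi)>\eps\}$ is not empty. We lower $W$ by moving the qubits of $\partial S$. Choose the orthonormal basis $\ket0,\ket1$ of each qubit so that $\ket\Psi=\ket0^{\otimes N}$. Given $v\in\CC^{\partial S}$, put $v_j=0$ for $j\notin\partial S$, and consider the product states
\[
\ket{\Psi_t}=\bigotimes_{j=1}^N\frac{\ket0+tv_j\ket1}{\sqrt{1+\abs{tv_j}^2}},\qquad t\in\CC .
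\]
All error terms below refer to $t\to0$ with everything else fixed.

For $m\in S$, the polynomial $t\mapsto\bra{\Phi^m}\bigotimes_{j\in\partial m}(\ket0+tv_j\ket1)$ has a constant term of squared modulus $E_m(\Psi)>0$, and its coefficient of $t$ is $\CC$-linear in $v$. Factoring out the constant term, we get $E_m(\Psi_t)=E_m(\Psi)\,(1+\delta_m(t))$ with
\begin{equation}\label{eq:delta}
1+\delta_m(t)=\frac{\bigl\lvert1+tL_m(v)+t^2Q_m(v)+O(\abs t^3)\bigr\rvert^2}{\prod_{j\in\partial m}\bigl(1+\abs{tv_j}^2\bigr)},
\end{equation}
where $L_m$ is a linear form and $Q_m(v)\in\CC$. For $m\notin S$ we have $E_m(\Psi_t)\le\eps+O(\abs t)$, so $h(E_m(\Psi_t))=O(\abs t^3)$. Expanding $h$ to first order in the terms $m\in S$ therefore gives
\begin{equation}\label{eq:W}
W(\Psi_t)-W(\Psi)=\sum_{m\in S}\Bigl(w_m\,\delta_m(t)+O\bigl(\delta_m(t)^2\bigr)\Bigr)+O(\abs t^3),
\end{equation}
where $w_m=E_m(\Psi)\,h'(E_m(\Psi))>0$.

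Since $\abs{\partial S}\ge\abs S$, the linear map $L=(L_m)_{m\in S}:\CC^{\partial S}\to\CC^S$ is surjective or has a nonzero kernel.

\smallskip
\emph{Case 1: $L$ is surjective.} Choose $v$ with $L_m(v)=-1$ for all $m\in S$. For real $t>0$, \eqref{eq:delta} gives $\delta_m(t)=-2t+O(t^2)$. By \eqref{eq:W}, $W(\Psi_t)<W(\Psi)$ when $t$ is small.

\smallskip
\emph{Case 2: $L(v)=0$ for some $v\neq0$.} For this $v$, \eqref{eq:delta} gives
\[
\delta_m(t)=2\operatorname{Re}\bigl(t^2Q_m(v)\bigr)-\abs t^2\sum_{j\in\partial m}\abs{v_j}^2+O(\abs t^3).
\]
The first term changes sign when $t$ is replaced by $\ii t$. Adding \eqref{eq:W} for $t$ and for $\ii t$, we obtain
\[
W(\Psi_t)+W(\Psi_{\ii t})-2W(\Psi)=-2\abs t^2\sum_{m\in S}w_m\sum_{j\in\partial m}\abs{v_j}^2+O(\abs t^3).
\]
The double sum is positive, because $v_j\ne0$ for some $j\in\partial S$. So for small $t\neq0$, one of $W(\Psi_t)$ and $W(\Psi_{\ii t})$ is less than $W(\Psi)$.

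\smallskip
Both cases contradict the minimality of $\ket\Psi$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:direct}]
The continuous function $\max_mE_m\ge0$ attains a minimum on product states. By Lemma \ref{lem:min} this minimum is at most $\eps$ for every $\eps>0$, so it is zero.
\end{proof}

\begin{remark}
With the plain energy $\sum_mE_m$ in place of $W$, a satisfied constraint could acquire an energy of order $\abs t^2$ and outweigh the gain in Case 2. The truncation reduces the cost of every constraint outside $S$ to $O(\abs t^3)$. This is why only $\abs S$ linear conditions have to be imposed on the $\abs{\partial S}$ unknowns $v_j$.
\end{remark}

\section{Converse statement}\label{sec:converse}

The converse is a standard union bound over a net. At resolution $1/n$, each qubit offers $n^2$ choices and each constraint holds with probability $O(n^{-2})$.

\begin{proof}[Proof of Proposition \ref{prop:converse}]
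Fix $S$ with $\abs{\partial S}<\abs S$, and an integer $n>2\pi k$. Up to a phase, every unit vector of $\CC^2$ has the form $\cos\theta\,\ket0+\eul^{\ii\eta}\sin\theta\,\ket1$. Rounding $\theta$ and $\eta$ to the nearest multiples of $2\pi/n$ moves this vector by at most $2\pi/n$, into a fixed set $\Gamma_n$ of at most $n^2$ unit vectors.

Suppose that $F$ has a product solution, and round its factors one at a time. Each step changes the inner product in \eqref{eq:energy} by at most $2\pi/n$, and only $k$ steps affect a given constraint. Hence some $(\chi_j)_{j\in\partial S}\in\Gamma_n^{\partial S}$ satisfies
\begin{equation}\label{eq:approx}
\Bigl\lvert\bra{\Phi^m}\bigotimes_{j\in\partial m}\ket{\chi_j}\Bigr\rvert^2\le\Bigl(\frac{2\pi k}{n}\Bigr)^2\qquad\text{for all }m\in S .
\end{equation}

The squared overlap of a uniform unit vector of $\CC^d$ with a fixed unit vector has the $\mathrm{Beta}(1,d-1)$ law. For $x\in[0,1]$, it is thus at most $x$ with probability $1-(1-x)^{d-1}\le dx$. We use this with $d=2^k$. For fixed $(\chi_j)$ the $\abs S$ events in \eqref{eq:approx} are independent. Summing over $\Gamma_n^{\partial S}$, the probability that $F$ is PRODSAT is at most
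\[
n^{2\abs{\partial S}}\Bigl(\frac{2^k(2\pi k)^2}{n^2}\Bigr)^{\abs S}=O(n^{-2}).
\]
Let $n\to\infty$ with $G$ fixed.
\end{proof}

\section{Conclusion}

The PRODSAT threshold comes down to comparing $\abs{\partial S}$ with $\abs S$. If every set of constraints meets at least as many qubits, the constraints above the truncation level always leave a direction of descent. If some set meets fewer qubits, there are too few product states to satisfy it, except with probability zero. This gives the identity \eqref{eq:identity} at every finite size.

The argument is an existence proof. It does not count the product solutions, and it gives no bound on the time needed to find one. Leaf removal finds one in linear time when the core of the factor graph is empty \cite{LMSS,LMRV}. Since the proof of Lemma \ref{lem:min} uses only local minimality, it is natural to ask how fast a second order descent on $W$ converges for random formulas whose core is not empty and whose density is below $\alphadc(k)$.

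\end{document}
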